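\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Data-Rate Threshold for Autonomous Synchronization of Discrete-Time Heterogeneous Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In autonomous synchronization, heterogeneous linear agents agree on a trajectory of the average $S_\infty$ of their own dynamics matrices. This paper determines how much communication that takes. The links are noiseless, undirected and of finite bit rate, each agent knows its own state and the graph, and the matrices range over a known affine family. We attach an explicit entropy to $S_\infty$ and compare it with the strength of the graph. If the entropy is smaller and the average dynamics is stabilizable, a protocol that does not know $S_\infty$ drives all agents to a trajectory of $S_\infty$ starting within any prescribed positive distance of the average initial state. If the entropy is larger, every protocol fails, for almost all initial data, to keep the agents within bounded distance of a trajectory of $S_\infty$ that excites all its unstable modes. For unrestricted $p\times p$ matrices the entropy is $p$ times the logarithm of the Mahler measure of $S_\infty$, whatever the size of the heterogeneity. For controllable average dynamics, the same comparison gives the optimal exponential rate of synchronization, again for almost all data.
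\end{abstract}

\section{Introduction}

\subsection*{1. Problem Background and Literature Review}

Heterogeneous agents can be synchronized by giving each of them a copy of one prescribed model \cite{WSA}. Autonomous synchronization, introduced by Yan, Chen and Middleton \cite{YCM}, does without that model. Each agent starts from its own dynamics matrix $S_i(0)$, and both the matrices and the states must reach agreement. The collective motion is then governed by the average $S_\infty$ of the $S_i(0)$, which no agent knows in advance. Adaptive designs were conjectured in \cite{YC} and obtained in continuous time in \cite{CY}.

The closest discrete-time work is that of Hu and Liang \cite{HL}. Building on the decoupling theory of \cite{HCZ}, they synchronize the states by making the matrices converge to $S_\infty$ at a rate $\kappa<1/\rho(S_\infty)$. They need only stabilizability and the condition that You and Xie \cite{YX} found for identical agents, which compares the Mahler measure with the Laplacian eigenratio. In that analysis heterogeneity costs nothing. However, the links carry real matrices with infinite precision, and for unstable $S_\infty$ the requirement $\kappa<1/\rho(S_\infty)$ demands new digits of every entry forever. Which of these digits are needed, and which networks can deliver them?

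For a single known plant, the data-rate theorem identifies the logarithm of the Mahler measure as the critical rate for stabilization \cite{TM,NE}. Consensus over finite-rate links has been studied for integrators \cite{LFXZ} and for identical linear agents \cite{YX}. Rate bounds are also known for stabilizing uncertain plants \cite{OI} and for distinguishing finitely many models \cite{LM}. Adaptive distributed observers do propagate a system matrix, but over ideal links \cite{Huang}. We know of no earlier data-rate theorem in which the model to be followed is itself the average of private models.

\subsection*{2. Contributions of This Paper}

We keep the agents of \cite{HL}, read the edge weights as bit rates, and allow every deterministic causal protocol. Each agent knows its own state and the graph, and the matrices lie in a known affine family $\mathcal S$.

First, we find the threshold for autonomous synchronization (Theorem~\ref{thm2}). It compares the strength $\sigma$ of the graph with an entropy $h_1(S_\infty)$, which measures how many directions of $\mathcal S$ are exposed by each unstable mode. If $h_1(S_\infty)<\sigma$ and the average dynamics is stabilizable, one protocol synchronizes the agents to a trajectory of $S_\infty$ starting within a prescribed $\varepsilon>0$ of the average initial state. If $h_1(S_\infty)>\sigma$, each protocol fails almost everywhere to follow any trajectory that excites all unstable modes. When $\mathcal S$ consists of all $p\times p$ matrices, the condition reads
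\begin{equation}\label{eq:headline}
p\sum_{|\lambda_j(S_\infty)|>1}\log_2|\lambda_j(S_\infty)|<\sigma .
\end{equation}
The spectral radius and the Mahler measure, which enter \cite{HL} through separate conditions, are both special cases of the entropy. Identical agents with a known model need only a finite message for the same task, so the whole threshold is due to heterogeneity.

Second, for controllable average dynamics we determine the optimal exponential rate of synchronization, for almost all data (Theorem~\ref{thm3}). We also show that fast convergence of the matrices is not necessary. For unrestricted matrices, the requirement $\kappa<1/\rho(S_\infty)$ forces $\sigma\ge p^2\log_2\rho(S_\infty)$ for almost all data. With one unstable eigenvalue this is $p$ times the threshold \eqref{eq:headline}.

Several ingredients come from elsewhere. Summation along packed spanning trees is standard for all-reduce; see \cite{ZS}, and \cite{BC,TCC} on the optimality of tree schedules. We do not claim the role of $\sigma$ in summation as new. We prove the form needed here (Theorem~\ref{thm1}), which allows real data, a direction-dependent precision and a small probability of success. Its proof combines the rectangle property \cite{KN} with a partition argument like that of Csisz\'ar and Narayan \cite{CN}. The determinant potential in our protocol is borrowed from linear bandits \cite{APS}. Growth of Gram matrices of explosive sequences is studied in \cite{LW}, and almost-everywhere converses over a parameter family go back to Rissanen \cite{Ris}.

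\subsection*{3. Paper Organization}

Section II sets up the model and defines the entropy. Section III bounds what a finite-rate network can learn about an average. Section IV proves the threshold and the optimal rate. Section V works out two examples, and Section VI lists what remains open.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

\begin{itemize}
\item Logarithms are to base $2$, and $\log^+x=\max(\log x,0)$.
\item $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is the maximum norm.
\item $\rho(S)$ is the spectral radius, and $M(S)=\prod_j\max(1,|\lambda_j(S)|)$ is the Mahler measure.
\item $H$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ are Shannon entropy, mutual information and relative entropy.
\item $C$ denotes positive constants that may change between occurrences and never depend on time.
\end{itemize}

\subsection{Problem 1: Autonomous Synchronization over Finite-Rate Links}

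Let $\mathcal G$ be a connected undirected graph on $N\ge2$ agents, with weights $a_{ij}=a_{ji}>0$ on its edges. At step $t=0,1,\dots$, each direction of the edge $\{i,j\}$ carries $\lfloor a_{ij}(t+1)\rfloor-\lfloor a_{ij}t\rfloor$ bits without error. For a partition $\mathcal P$ of the agents, let $a(\mathcal P)$ be the total weight of the edges that join different parts. The \emph{strength} of $\mathcal G$ is
\begin{equation}\label{eq:strength}
\sigma=\min_{|\mathcal P|\ge2}\frac{a(\mathcal P)}{|\mathcal P|-1}.
\end{equation}

The agents obey
\begin{equation}\label{eq:agent}
\xi_i(t+1)=S_i(t)\xi_i(t)+Bu_i(t),\qquad \xi_i(t)\in\R^p,\quad S_i(t)\in\mathcal S .
\end{equation}
Here $B$ is a fixed matrix with $p$ rows and
\[
\mathcal S=\{S(\alpha)=S_\circ+\Delta(\alpha):\alpha\in\R^d\},
\]
where $d\ge1$ and $\Delta:\R^d\to\R^{p\times p}$ is linear and injective. The \emph{datum} of agent $i$ is $X_i=(\alpha_i,\xi_i(0))$, where $S_i(0)=S(\alpha_i)$. Put
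\[
\bar\alpha=\frac1N\sum_i\alpha_i,\qquad S_\infty=S(\bar\alpha),\qquad \bar\xi=\frac1N\sum_i\xi_i(0).
\]
``Almost all'' refers to Lebesgue measure on the space $\R^{N(d+p)}$ of data $X=(X_1,\dots,X_N)$.

The \emph{information} of agent $i$ at step $t$ consists of $X_i$ and the bits it received before step $t$. A \emph{protocol} specifies the outgoing bits, the input $u_i(t)$ and, for $t\ge1$, the matrix $S_i(t)$, as Borel functions of this information. It may depend on $\mathcal G$, $\mathcal S$ and $B$. Local memory and computation are unrestricted. Note that $\xi_i(t)$ is a function of the information of agent $i$.

\begin{definition}\label{def:sync}
Let $0<r\le1$ and $\varepsilon>0$. A protocol achieves $(r,\varepsilon)$-synchronization at $X$ if there is $x\in\R^p$ with $\|x-\bar\xi\|\le\varepsilon$ such that, for all $i$,
\[
S_i(t)\to S_\infty,\qquad r^{-t}\|\xi_i(t)-S_\infty^tx\|\to0 .
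\]
\end{definition}

The case $r=1$ is asymptotic synchronization. The definition in \cite{HL} asks only that $\xi_i-\xi_j\to0$. That would be too weak here, because agents that know their states could all steer to the origin. The protocol of \cite{HL} does converge to a trajectory of $S_\infty$ (Remark~\ref{rem:HL}), and the tolerance $\varepsilon$ ties this trajectory to the initial states.

\begin{definition}\label{def:entropy}
Let $S\in\mathcal S$ and $0<r\le1$. Let $\rho_1>\dots>\rho_s$ be the distinct moduli greater than $r$ of the eigenvalues of $S$, and put $\rho_{s+1}=r$. Let $U_j\subset\R^p$ be the spectral subspace of the eigenvalues of modulus at least $\rho_j$, for $1\le j\le s$, and put $U_0=\{0\}$. Let
\[
d_j=\dim\{\Delta(\alpha)|_{U_j}:\alpha\in\R^d\}.
\]
The \emph{heterogeneity entropy} of $S$ at rate $r$ is
\begin{equation}\label{eq:h}
h_r(S)=\sum_{j=1}^s(d_j-d_{j-1})\log\frac{\rho_j}{r}=\sum_{j=1}^s d_j\log\frac{\rho_j}{\rho_{j+1}} .
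\end{equation}
A vector $x$ is \emph{$r$-exciting} for $S$ if $U_s\subset\operatorname{span}\{x,Sx,\dots,S^{p-1}x\}$.
\end{definition}

Every cyclic vector of $S$ is $r$-exciting. Three families illustrate \eqref{eq:h}.
\begin{itemize}
\item For $\mathcal S=\R^{p\times p}$, we have $d_j=p\dim U_j$ and $h_r(S)=p\log M(S/r)$.
\item For $\Delta(\alpha)=b\alpha^T$ with a fixed vector $b\ne0$, as in companion form, we have $d_j=\dim U_j$ and $h_r(S)=\log M(S/r)$.
\item For $\Delta(\alpha)=\alpha\Delta_0$ with $d=1$ and $\Delta_0$ invertible, we have $d_j=1$ and $h_r(S)=\log^+(\rho(S)/r)$.
\end{itemize}

\subsection{Problem 2: Locating an Average}

Agents that follow a growing trajectory of $S_\infty$ reveal $\bar\alpha$ with great precision in some directions. Those directions depend on the trajectory, so we measure precision by volume.

\begin{definition}\label{def:locate}
Let $E$ be a Borel set of data. A protocol \emph{locates the average on $E$ to volume $v$ in $T$ steps} if there are outputs $y_i\in\R^n$, each a Borel function of the information of agent $i$ at step $T$, such that for every $X\in E$:
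\begin{enumerate}
\item[(a)] $\|y_i(X)-y_1(X)\|_\infty\le1$ for all $i$;
\item[(b)] the set $\{\bar\alpha(X'):X'\in E,\ \|y_1(X')-y_1(X)\|_\infty\le4n\}$ lies in a Borel subset of $\R^d$ of volume at most $v$.
\end{enumerate}
\end{definition}

Problem 2 asks how quickly $v$ can decrease with $T$.

\section{Limits of Averaging over Finite-Rate Links}

The network can acquire $\sigma$ bits of an average per step, and no more.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(i)] Suppose that each agent holds an integer in $[0,2^b)$, where $b\ge1$ is known to all. From any commonly known starting time, all agents can learn the sum within $b/\sigma+C\sqrt b$ steps, on a schedule known in advance. The constant $C$ depends only on $\mathcal G$.
\item[(ii)] Let $\mu$ be the uniform distribution on an axis-parallel cube $Q$ of data with side $L$. If a protocol locates the average on $E\subset Q$ to volume $v$ in $T$ steps, then
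\begin{equation}\label{eq:thm1}
\mu(E)\le4\bigl((N/L)^d\,v\,2^{\sigma T}\bigr)^{2/5}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is the fractional form of the theorem of Tutte and Nash-Williams.

\begin{lemma}[{\cite[Ch.~51]{Sch}}]\label{lem1}
There are spanning trees $\tau$ of $\mathcal G$ with weights $w_\tau>0$ such that $\sum_\tau w_\tau=\sigma$ and $\sum_{\tau\ni\{i,j\}}w_\tau\le a_{ij}$ for every edge.
\end{lemma}

For the other two, fix a protocol, a horizon $T$ and a partition into $m\ge2$ parts. Let $X_{[l]}$ be the data of part $l$, and write $\mu=\mu_1\otimes\dots\otimes\mu_m$ accordingly. Let $\pi$ be the string of all bits that pass between different parts before step $T$, and let $|\pi|$ be its length, which is fixed. Let $V_l$ consist of $X_{[l]}$ and the bits of $\pi$ that enter part $l$. Everything that part $l$ sends before step $T$, or outputs at step $T$, is a function of $V_l$.

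\begin{lemma}\label{lem2}
If $Y_l$ is a Borel function of $V_l$ for each $l$, then every level set of $(\pi,Y_1,\dots,Y_m)$ is a product $A_1\times\dots\times A_m$, where $A_l$ is a Borel set of values of $X_{[l]}$.
\end{lemma}
\begin{proof}
Fix a value $(\pi^\circ,Y_1^\circ,\dots,Y_m^\circ)$. Let $A_l$ consist of the data with which part $l$, when fed its incoming bits from $\pi^\circ$, emits its outgoing bits from $\pi^\circ$ and outputs $Y_l^\circ$. The level set is contained in $\prod_lA_l$. Conversely, for data in $\prod_lA_l$, induction on the step shows that $\pi=\pi^\circ$. The outputs are then the prescribed ones.
\end{proof}

\begin{lemma}\label{lem3}
Let $\mu(F)>0$ and $\nu=\mu(\cdot\mid F)$. Let $Y$ be a countably valued variable that, on $F$, is a Borel function of each one of $V_1,\dots,V_m$. Then, under $\nu$,
\begin{equation}\label{eq:lem3}
(m-2)H(Y)+H(Y,\pi)\le|\pi|+\log\frac1{\mu(F)} .
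\end{equation}
\end{lemma}
\begin{proof}
Let $\nu_V$ be the law of $(V_1,\dots,V_m)$ under $\nu$, with marginals $\nu_l$. Let $\tilde\mu_l$ be the product of $\mu_l$ and the uniform distribution on the strings entering part $l$. These strings together make up $\pi$, which is a function of $X$. Hence $\nu_V$ has the constant density $2^{|\pi|}/\mu(F)$ with respect to $\bigotimes_l\tilde\mu_l$ on the set where it is concentrated. By the chain rule,
\begin{equation}\label{eq:upper}
\sum_{l=2}^mI(V_l;V_1,\dots,V_{l-1})
=D\Bigl(\nu_V\Big\|\bigotimes_l\nu_l\Bigr)
\le D\Bigl(\nu_V\Big\|\bigotimes_l\tilde\mu_l\Bigr)
=|\pi|+\log\frac1{\mu(F)} .
\end{equation}
The inequality holds because the difference of its two sides is $\sum_lD(\nu_l\|\tilde\mu_l)\ge0$.

Let $\pi_l$ consist of the bits exchanged, in either direction, between part $l$ and parts $1,\dots,l-1$. On $F$, the pair $(Y,\pi_l)$ is a function of $V_l$ and also a function of $(V_1,\dots,V_{l-1})$. Therefore
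\[
I(V_l;V_1,\dots,V_{l-1})\ge H(Y)+H(\pi_l\mid Y).
\]
In particular, $H(Y)$ is finite. Since $\pi=(\pi_2,\dots,\pi_m)$, the left side of \eqref{eq:upper} is at least $(m-1)H(Y)+H(\pi\mid Y)$. This equals the left side of \eqref{eq:lem3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(i) Take the trees of Lemma~\ref{lem1} and root each of them. Divide time into slots of $\ell=\lceil\sqrt b\rceil+\ell_0$ steps, where $\ell_0$ is a large constant. In one slot an edge carries at least $\lfloor a_{ij}\ell\rfloor$ bits each way. So each tree $\tau$ can be given $\lfloor w_\tau\ell\rfloor$ bits each way on all its edges.

Put $b_\tau=\lfloor w_\tau\ell\rfloor-\lceil\log N\rceil\ge1$. Cut the binary expansions into groups, each containing one block of $b_\tau$ bits for every tree $\tau$. A sum of at most $N$ such blocks fits into $\lfloor w_\tau\ell\rfloor$ bits. For group $g$, a node at depth $k$ in $\tau$ sends the block sum of its subtree to its parent in slot $g+N-k$. It sends the total block sum to its children in slot $g+N+k$. These two kinds of message use opposite directions, so they do not collide.

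The block sums determine the sum. Since $\sum_\tau b_\tau\ge\sigma\ell-C$, the duration is at most
\[
\ell\Bigl(\frac b{\sigma\ell-C}+2N+1\Bigr)\le\frac b\sigma+C\sqrt b .
\]

(ii) Assume $\mu(E)>0$. We first round the outputs. Let $\theta$ be uniform on $[0,4n)^n$ and put $\hat y_i=\lfloor(y_i+\theta)/(4n)\rfloor$, coordinate by coordinate. For $X\in E$, the $\hat y_i$ coincide unless a coordinate of $y_1+\theta$ is within $1$ of a multiple of $4n$. This has probability at most $1/2$. We can therefore fix $\theta$ so that
\[
E'=\{X\in E:\hat y_1=\dots=\hat y_N\}\quad\text{has}\quad\delta:=\mu(E')\ge\mu(E)/2 .
\]
By Definition~\ref{def:locate}(b), on $E'\cap\{\hat y_1=y\}$ the average $\bar\alpha$ lies in a set $K_y$ of volume at most $v$. Conditionally on all data other than a single $\alpha_i$, the event $\bar\alpha\in K_y$ has probability at most $\beta:=(N/L)^dv$.

Take a partition that attains \eqref{eq:strength}. Then $|\pi|\le2(m-1)\sigma T$. Let $Y_l$ be the rounded output of one chosen agent in part $l$. Call a level set $\mathcal C$ of $(\pi,Y_1,\dots,Y_m)$ \emph{good} if
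\[
\mu(E'\cap\mathcal C)\ge\tfrac\delta2\,\mu(\mathcal C)>0,
\]
and let $F$ be the union of the good sets. Then $\mu(E'\setminus F)\le\delta/2$, so $\mu(F)\ge\delta/2$. Each good set meets $E'$, so on $F$ the $Y_l$ have a common value $Y$. Put $\nu=\mu(\cdot\mid F)$ and $\omega=\log(\delta^2/(4\beta))$.

Summing over the good sets with $Y=y$ gives
\[
\nu(Y=y)\le(2/\delta)^2\,\mu(E'\cap\{\hat y_1=y\})\le2^{-\omega}.
\]
Thus $H(Y)\ge\omega$.

Next, let $\mathcal C=\prod_cA_c$ be good, as in Lemma~\ref{lem2}. For each $l$, integrating first over one $\alpha_i$ in part $l$ gives
\[
\frac\delta2\prod_c\mu_c(A_c)\le\mu(E'\cap\mathcal C)\le\beta\prod_{c\ne l}\mu_c(A_c).
\]
Hence $\mu_l(A_l)\le2\beta/\delta$, and $\nu(\mathcal C)\le(2/\delta)(2\beta/\delta)^m\le2^{-m\omega}$. Thus $H(Y,\pi)\ge m\omega$.

Lemma~\ref{lem3} now yields $2(m-1)\omega\le2(m-1)\sigma T+\log(2/\delta)$, so $\omega\le\sigma T+\frac12\log(2/\delta)$. This rearranges to $\delta\le2(\beta2^{\sigma T})^{2/5}$, which gives \eqref{eq:thm1}.
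\end{proof}

\begin{remark}
The bound \eqref{eq:thm1} is exponentially small when $v$ decays exponentially faster than $2^{-\sigma T}$. This is what excludes success on every set of positive measure in the next section.
\end{remark}

\section{Application to System Synchronization}

Fix $r\in(0,1]$. The positive result uses two assumptions on the data, and the negative result uses neither.

\begin{assumption}\label{asm1}
The pair $(S_\infty/r,B)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{asm2}
$h_r(S_\infty)<\sigma$.
\end{assumption}

For $z\in\R^p$, define the $p\times d$ matrix $\Phi(z)$ by $\Phi(z)\alpha=\Delta(\alpha)z$. For a sequence $z(\cdot)$, put
\[
G_T[z]=I_d+\sum_{t=0}^{T-1}\Phi(z(t))^T\Phi(z(t)).
\]
This matrix measures how strongly the sequence exposes each parameter direction. The first lemma identifies its growth with the entropy.

\begin{lemma}\label{lem4}
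Let $S\in\mathcal S$, $A=S/r$ and $z(t)=A^tx+O(1)$. Then, as $T\to\infty$,
\[
\log\det G_T[z]\le2h_r(S)T+O(\log T).
\]
If $x$ is $r$-exciting for $S$, then $\log\det G_T[z]=2h_r(S)T+O(\log T)$.
\end{lemma}
\begin{proof}
Let $\mathcal N_j=\{\alpha:\Delta(\alpha)U_j=0\}$. Then $\R^d=\mathcal N_0\supset\dots\supset\mathcal N_s$, and $\mathcal N_j$ has codimension $d_j$.

Let $1\le j\le s+1$ and let $\alpha\in\mathcal N_{j-1}$ be a unit vector. The matrix $\Delta(\alpha)$ annihilates the component of $A^tx$ in $U_{j-1}$. On the complementary spectral subspace, $A$ has spectral radius at most $\rho_j/r$. Since $\rho_j/r\ge1$,
\[
\|\Delta(\alpha)z(t)\|\le C(t+1)^{p-1}(\rho_j/r)^t,\qquad
\alpha^TG_T[z]\alpha\le CT^{2p-1}(\rho_j/r)^{2T}.
\]
Choose an orthonormal basis with $d_j-d_{j-1}$ vectors in $\mathcal N_{j-1}\cap\mathcal N_j^\perp$ for each $j\le s$, and the remaining vectors in $\mathcal N_s$. Hadamard's inequality in this basis gives the upper bound.

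Now let $x$ be $r$-exciting, let $1\le j\le s$, and let $\alpha\in\mathcal N_j^\perp$ be a unit vector. By compactness there is $c>0$, independent of $\alpha$, such that $\|\Delta(\alpha)f\|\ge c$ for some unit vector $f\in U_j$. For $T>p$ put $f'=(A|_{U_j})^{-(T-p)}f$. Then
\[
\|f'\|\le CT^{p-1}(\rho_j/r)^{-T}.
\]
Since $x$ is $r$-exciting, we can write $f'=\sum_{l<p}c_lA^lx$ with $\sum_l|c_l|\le C\|f'\|$. Therefore
\[
c\le\|\Delta(\alpha)A^{T-p}f'\|\le CT^{p-1}(\rho_j/r)^{-T}\max_{T-p\le t<T}\|\Delta(\alpha)A^tx\|.
\]
As $\rho_j>r$, the bounded difference $z(t)-A^tx$ is negligible for large $T$, and
\[
\alpha^TG_T[z]\alpha\ge C^{-1}T^{2-2p}(\rho_j/r)^{2T}.
\]
By the Courant--Fischer theorem, the $d_j$ largest eigenvalues of $G_T[z]$ obey this lower bound. All its eigenvalues are at least $1$. Multiplying these estimates gives the lower bound on the determinant.
\end{proof}

The second lemma is a form of limit shadowing \cite{Pil}. Its constant depends only on a bound for the norm of the matrix, which the agents can obtain in finite time.

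\begin{lemma}\label{lem5}
Let $A\in\R^{p\times p}$ with $\|A\|\le\Lambda$, and suppose that $w(t)=z(t+1)-Az(t)$ satisfies $\|w(t)\|\le\gamma(t+1)^{-p-1}$ for all $t\ge0$. Then there is $x$ with
\[
\|x-z(0)\|\le2\gamma(1+2\Lambda)^{p-1},\qquad z(t)-A^tx\to0 .
\]
\end{lemma}
\begin{proof}
Let $U$ be the spectral subspace of the eigenvalues of modulus less than $1$. Let $P$ be the orthogonal projection onto $U^\perp$, and put $\tilde A=PA|_{U^\perp}$. Then $PA=\tilde AP$, and the eigenvalues of $\tilde A$ have modulus at least $1$.

Write the complex Schur form of $\tilde A$ as $J_0+J_1$, with $J_0$ diagonal and $J_1$ strictly upper triangular. Then $\|J_0^{-1}\|\le1$ and $\|J_1\|\le2\Lambda$. Expand the $t$-th power of
\[
(J_0+J_1)^{-1}=\sum_{k\ge0}(-J_0^{-1}J_1)^kJ_0^{-1}.
\]
There are $\binom{t+j-1}j\le t^j$ terms with $j$ factors $J_1$, and they vanish for $j\ge p$. Hence
\[
\|\tilde A^{-t}\|\le(1+2\Lambda)^{p-1}t^{p-1},\qquad t\ge1 .
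\]
Put $x=z(0)+\sum_{k\ge0}\tilde A^{-k-1}Pw(k)$. The bound on $\|x-z(0)\|$ follows from $\sum_k(k+1)^{-2}<2$. The error $e(t)=z(t)-A^tx$ satisfies $e(t+1)=Ae(t)+w(t)$, so
\[
Pe(t)=-\sum_{k\ge t}\tilde A^{t-k-1}Pw(k)\to0 .
\]
The remaining component $(I-P)e(t)$ obeys the stable recursion with matrix $A|_U$ and input $(I-P)(APe(t)+w(t))$. This input tends to zero, and hence so does the component.
\end{proof}

The third lemma contains the construction. The agents simulate a common reference trajectory. They refine their common estimate of $\bar\alpha$ only when the simulation needs it, and only in the direction in which it is needed.

\begin{lemma}\label{lem6}
For every $\varepsilon>0$ there is a communication scheme by which all agents compute the same sequences $\hat S(t)\in\mathcal S$ and $z(t)\in\R^p$. For all data:
\begin{enumerate}
\item[(a)] $z(t+1)=r^{-1}\hat S(t)z(t)$ and $\hat S(t)\to S_\infty$;
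\item[(b)] $z(t)-r^{-t}S_\infty^tx\to0$ for some $x$ with $\|x-\bar\xi\|\le\varepsilon$;
\item[(c)] the terms with $t<T$ are known to all agents by step $h_r(S_\infty)T/\sigma+O(T^{3/4})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Initialization.} Each agent sends a rounded copy of $\xi_i(0)$ and an integer bound on $\|\alpha_i\|$ to the root of a spanning tree, in a self-delimiting code. The root returns an integer $R\ge\max(1,\max_i\|\alpha_i\|)$, a vector $z(0)$ with $\|z(0)-\bar\xi\|\le\varepsilon/2$, and a starting time for what follows. This takes finitely many steps. All agents set
\[
\Lambda=\frac{\|S_\circ\|+\|\Delta\|R}r,\qquad
\delta_t=\frac{\varepsilon r\,(t+1)^{-p-1}}{4(1+2\Lambda)^{p-1}} .
\]
They maintain a common counter $k$, a common estimate $\hat\alpha$ and a common invertible $d\times d$ matrix $W$. Agent $i$ also keeps a private vector $\eta_i$. Initially $k=0$, $\hat\alpha=0$, $W=I_d$ and $\eta_i=\alpha_i$. The following relations will always hold:
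\begin{equation}\label{eq:inv}
\bar\alpha-\hat\alpha=W\,\frac1N\sum_i\eta_i,\qquad\|\eta_i\|^2\le R^2+k .
\end{equation}

\emph{Refinement along a unit vector $g\in\R^d$.} Increase $k$ by one. Agent $i$ forms $q_i=\lfloor2^kg^T\eta_i\rfloor$, and the network computes $q=\sum_iq_i$ by Theorem~\ref{thm1}(i). With $J=I_d+(2^k-1)gg^T$, update in the following order:
\begin{equation}\label{eq:refine}
\hat\alpha\leftarrow\hat\alpha+\frac{q}{2^kN}Wg,\qquad
\eta_i\leftarrow J(\eta_i-2^{-k}q_ig),\qquad
W\leftarrow WJ^{-1}.
\end{equation}
The identity in \eqref{eq:inv} is preserved. The component of $\eta_i$ orthogonal to $g$ is unchanged, and its new component along $g$ lies in $[0,1)$. So the inequality in \eqref{eq:inv} is preserved too.

After a common offset is added, the $q_i$ are nonnegative integers of $k+O(\log(k+1))$ bits. The $k$-th refinement therefore takes $k/\sigma+O(\sqrt k)$ steps.

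\emph{Simulation.} For $t=0,1,\dots$ in turn, form the $(p+d)\times d$ matrix
\[
\Psi_t=\begin{bmatrix}\Phi(z(t))\\ I_d\end{bmatrix}.
\]
As long as
\begin{equation}\label{eq:trigger}
\sqrt{R^2+k}\;\|\Psi_tW\|>\delta_t,
\end{equation}
refine along a top right singular vector $g$ of $\Psi_tW$, chosen by a fixed Borel rule. When \eqref{eq:trigger} fails, set $\hat S(t)=S(\hat\alpha)$ and $z(t+1)=r^{-1}\hat S(t)z(t)$. Here $t$ is simulated time, and only refinements consume real time.

\emph{Counting the refinements.} Let $\Gamma=W^{-T}W^{-1}$. The $k$-th refinement multiplies $\det\Gamma$ by $4^k$. It adds $(4^k-1)W^{-T}gg^TW^{-1}$ to $\Gamma$, where $W$ is the matrix before the update.

Put $\zeta=\|\Psi_tW\|$ and let $f$ be the left singular vector paired with $g$. Then $W^{-T}g=\Psi_t^Tf/\zeta$, and \eqref{eq:trigger} gives $\zeta^{-2}\le(R^2+k)\delta_t^{-2}$. So the added term is at most $4^k(R^2+k)\delta_t^{-2}\Psi_t^T\Psi_t$ in the semidefinite order. Also $\sum_{t<T}\Psi_t^T\Psi_t\preceq T\,G_T[z]$. After $k$ refinements, all made at simulated times less than $T$, we thus have
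\[
\Gamma\preceq\bigl(1+k4^k(R^2+k)T\delta_T^{-2}\bigr)G_T[z].
\]
Since $\det\Gamma=2^{k(k+1)}$, taking determinants gives
\begin{equation}\label{eq:count}
k(k+1)\le\log\det G_T[z]+C\bigl(k+\log(T+1)\bigr).
\end{equation}
The matrix $G_T[z]$ involves only $z(0),\dots,z(T-1)$. So \eqref{eq:count} bounds $k$ while simulated time $T-1$ is being processed. By induction, every loop terminates.

\emph{Properties (a) and (b).} When the loop at time $t$ ends, \eqref{eq:inv} gives $\|\Psi_t(\bar\alpha-\hat\alpha)\|\le\delta_t$. Hence
\[
\|\bar\alpha-\hat\alpha\|\le\delta_t,\qquad\|(S_\infty-\hat S(t))z(t)\|\le\delta_t .
\]
The first bound proves (a). The second gives $\|z(t+1)-Az(t)\|\le\delta_t/r$, where $A=S_\infty/r$ has norm at most $\Lambda$. Lemma~\ref{lem5} provides $x$ with $\|x-z(0)\|\le\varepsilon/2$ and $z(t)-A^tx\to0$. This proves (b).

\emph{Property (c).} Let $k_T$ be the number of refinements at simulated times less than $T$. By (b), Lemma~\ref{lem4} and \eqref{eq:count},
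\[
k_T^2\le2h_r(S_\infty)T+O(k_T+\log T).
\]
Thus $k_T=O(\sqrt T)$ and $k_T^2\le2h_r(S_\infty)T+O(\sqrt T)$. The real time used is at most
\[
O(1)+\sum_{k\le k_T}\Bigl(\frac k\sigma+O(\sqrt k)\Bigr)\le\frac{h_r(S_\infty)}\sigma\,T+O(T^{3/4}).\qedhere
\]
\end{proof}

These lemmas lead to the threshold.

\begin{theorem}\label{thm2}
Consider system \eqref{eq:agent} and fix $r\in(0,1]$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a protocol, depending only on $\mathcal G,\mathcal S,B,r,\varepsilon$, that achieves $(r,\varepsilon)$-synchronization at all data satisfying Assumptions~\ref{asm1} and~\ref{asm2}.
\item[(ii)] Fix any protocol. For almost all data with $h_r(S_\infty)>\sigma$, there is no $r$-exciting vector $x$ for $S_\infty$ such that
\begin{equation}\label{eq:bounded}
\sup_{t\ge0}\ \max_i\ r^{-t}\|\xi_i(t)-S_\infty^tx\|<\infty .
\end{equation}
\item[(iii)] Suppose that some matrix in $\mathcal S$ has a cyclic vector. Fix protocols $\Pi_1,\Pi_2,\dots$ and tolerances $\varepsilon_l\to0$. For almost all data with $h_r(S_\infty)>\sigma$, the protocol $\Pi_l$ fails to achieve $(r,\varepsilon_l)$-synchronization for every sufficiently large $l$.
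\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $(S/r,B)$ is stabilizable, let $K(S)$ be $r$ times its linear quadratic regulator gain with identity weights. Otherwise let $K(S)=0$. The stabilizable matrices form an open set. On it, $K$ is continuous and $\rho(S-BK(S))<r$ \cite{LR}.

Run the scheme of Lemma~\ref{lem6}. If $\hat S(t)$ and $z(t)$ are available at step $t\ge1$, agent $i$ applies
\begin{equation}\label{eq:control}
S_i(t)=\hat S(t),\qquad u_i(t)=K(\hat S(t))\bigl(r^tz(t)-\xi_i(t)\bigr).
\end{equation}
Otherwise it applies $S_i(t)=S_i(0)$ and $u_i(t)=0$.

By Assumption~\ref{asm2} and Lemma~\ref{lem6}(c), the simulation eventually stays ahead of real time. So \eqref{eq:control} is used for all large $t$, and $S_i(t)\to S_\infty$. For these $t$, the error $e_i(t)=\xi_i(t)-r^tz(t)$ satisfies
\[
e_i(t+1)=\bigl(\hat S(t)-BK(\hat S(t))\bigr)e_i(t).
\]
By Assumption~\ref{asm1}, the matrix in this recursion converges to one of spectral radius less than $r$. If $A_t\to A$ and $\varrho>\rho(A)$, then $\|A_{t-1}\cdots A_0\|=O(\varrho^t)$ \cite[Lemma~2]{HL}. Hence $r^{-t}e_i(t)\to0$. Lemma~\ref{lem6}(b) now gives (i).

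(ii) Write $z_i(t)=r^{-t}\xi_i(t)$ and $A=S_\infty/r$. Fix a unit cube $Q$ of data with integer vertices, an integer $c\ge1$ and a rational $h>\sigma$. Let $E_T$ be the Borel set of $X\in Q$ for which
\begin{subequations}
\begin{align}
\|z_i(t)-z_1(t)\|&\le c&&\text{for all $i$ and $t\le T$},\label{eq:Ea}\\
\|z_1(t+1)-Az_1(t)\|&\le c&&\text{for $t<T$},\label{eq:Eb}\\
\log\det G_T[z_1]&\ge2hT.\label{eq:Ec}
\end{align}
\end{subequations}
Suppose that $h_r(S_\infty)>\sigma$ and that \eqref{eq:bounded} holds with an $r$-exciting $x$. By Lemma~\ref{lem4}, for some triple $(Q,c,h)$ the data belong to $E_T$ for all large $T$. There are countably many triples. By Fatou's lemma it therefore suffices to prove $\mu(E_T)\to0$ for each triple.

Take the outputs $y_i=c^{-1}(z_i(0),\dots,z_i(T))$, so that $n=p(T+1)$. Condition \eqref{eq:Ea} gives Definition~\ref{def:locate}(a).

For Definition~\ref{def:locate}(b), let $X,X'\in E_T$ satisfy $\|y_1(X')-y_1(X)\|_\infty\le4n$, and mark the quantities belonging to $X'$ with primes. Then $\|z_1(t)-z_1'(t)\|\le CT$ for $t\le T$. For $t<T$,
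\begin{align*}
r^{-1}\Delta(\bar\alpha-\bar\alpha')z_1(t)
={}&[Az_1(t)-z_1(t+1)]+[z_1(t+1)-z_1'(t+1)]\\
&+[z_1'(t+1)-A'z_1'(t)]+A'[z_1'(t)-z_1(t)].
\end{align*}
By \eqref{eq:Eb}, and because $A'$ is bounded on $Q$, the right side has norm at most $CT$. The difference $\bar\alpha-\bar\alpha'$ is also bounded on $Q$. Summing over $t$ gives
\[
(\bar\alpha'-\bar\alpha)^TG_T[z_1](\bar\alpha'-\bar\alpha)\le CT^3,
\]
with $C$ independent of $X$, $X'$ and $T$. By \eqref{eq:Ec}, this ellipsoid has volume at most $CT^{3d/2}2^{-hT}$. Theorem~\ref{thm1}(ii) gives
\[
\mu(E_T)\le C\bigl(T^{3d/2}2^{(\sigma-h)T}\bigr)^{2/5}\to0 .
\]

(iii) By hypothesis, $\det[\bar\xi,S_\infty\bar\xi,\dots,S_\infty^{p-1}\bar\xi]$ is a nonzero polynomial in the data. For almost all data, therefore, every $x$ close enough to $\bar\xi$ is cyclic for $S_\infty$, and hence $r$-exciting. Apply (ii) to each of the countably many protocols.
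\end{proof}

\begin{remark}\label{rem:HL}
Under the hypotheses of \cite[Theorem~2]{HL}, the quantity
\[
\xi_i(t+1)-S_\infty\xi_i(t)=(S_i(t)-S_\infty)\xi_i(t)+Bu_i(t)
\]
decays exponentially, by Lemmas 2 and 4 and Theorem 3 of that paper. By Lemma~\ref{lem5}, its agents converge to a trajectory of $S_\infty$. When that trajectory is $1$-exciting, Theorem~\ref{thm2}(ii) gives a lower bound on the bit rate of any digital protocol with the same behavior.
\end{remark}

\begin{remark}
The threshold depends on the directions in which the agents may differ, but not on how much they differ. Part (i) allows arbitrarily large differences, and part (ii) applies inside every open set of data, however small. In contrast, identical agents with a known stabilizable model need only the finite initialization of Lemma~\ref{lem6}.
\end{remark}

\begin{remark}
The words ``almost all'' cannot be removed, since a protocol can have the answer for one data point built in. For $\mathcal S=\R^{p\times p}$, the undecided case $h_r(S_\infty)=\sigma$ is a null set, because $h_r$ is strictly increasing along each ray from the origin wherever it is positive. If also $B\ne0$, then Assumption~\ref{asm1} holds almost everywhere. So \eqref{eq:headline} is necessary and sufficient for almost all data, in the sense of (i) and (iii) with $r=1$.
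\end{remark}

\begin{remark}
The protocol needs no prior bound on the data and no knowledge of $S_\infty$ or its spectrum. If the weights are integers and the agents have distinct identifiers, knowledge of $\mathcal G$ is not needed either. The agents can first flood their weighted adjacency lists, which only lengthens the initialization.
\end{remark}

Letting $r$ vary gives the best convergence rate of the states. Theorem~\ref{thm1} also limits the convergence rate of the matrices.

\begin{theorem}\label{thm3}
For data with $h_1(S_\infty)<\sigma$, put $r^*=\inf\{r\in(0,1]:h_r(S_\infty)<\sigma\}$.
\begin{enumerate}
\item[(i)] If $(S_\infty,B)$ is controllable, then for every $r\in(r^*,1]$ and $\varepsilon>0$ the corresponding protocol of Theorem~\ref{thm2}(i) achieves $(r,\varepsilon)$-synchronization.
\item[(ii)] Fix any protocol. For almost all data with $h_1(S_\infty)<\sigma$, there is no $r\in(0,r^*)$ for which \eqref{eq:bounded} holds with an $r$-exciting $x$.
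\item[(iii)] Fix any protocol. For almost all data, whatever their entropy,
\[
\limsup_{t\to\infty}\ \max_i\|S_i(t)-S_\infty\|^{1/t}\ge2^{-\sigma/d}.
\]
\end{enumerate}
For $\mathcal S=\R^{p\times p}$ and $S_\infty$ not nilpotent, $r^*$ is the unique solution of
\[
p\sum_{j=1}^p\log^+\frac{|\lambda_j(S_\infty)|}{r^*}=\sigma .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:h}, $h_r(S_\infty)$ is continuous and nonincreasing in $r$, and strictly decreasing wherever it is positive. Hence $h_r(S_\infty)<\sigma$ for $r>r^*$, and $h_r(S_\infty)>\sigma$ for $r<r^*$. This proves the last statement and, with Theorem~\ref{thm2}(i), part (i).

If \eqref{eq:bounded} holds for some $r<r^*$ with an $r$-exciting $x$, then it holds for every rational $r'\in(r,r^*)$, and $x$ is $r'$-exciting. Theorem~\ref{thm2}(ii), applied to all rational rates, gives (ii).

For (iii), write $S_i(T)=S(\alpha_i(T))$. Fix a unit cube $Q$ with integer vertices and a positive rational $\kappa<2^{-\sigma/d}$. Put
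\[
E_T=\{X\in Q:\|\alpha_i(T)-\bar\alpha\|\le\kappa^T/2\text{ for all }i\}.
\]
The outputs $y_i=\kappa^{-T}\alpha_i(T)$ locate the average on $E_T$ to volume $C\kappa^{dT}$. Theorem~\ref{thm1}(ii) gives $\mu(E_T)\to0$. Data that violate (iii) lie in $E_T$ for all large $T$, for one of countably many pairs $(Q,\kappa)$. They therefore form a null set.
\end{proof}

\begin{remark}
Suppose that $h_1(S_\infty)<\sigma<d\log\rho(S_\infty)$ and that $(S_\infty,B)$ is stabilizable. Then synchronization is possible. Yet by Theorem~\ref{thm3}(iii), each protocol fails almost everywhere in this range to attain the rate $\kappa<1/\rho(S_\infty)$ used in \cite{HL}. Our protocol makes $(\hat S(t)-S_\infty)z(t)$ small, while it asks only polynomial convergence of $\hat S(t)$ itself.
\end{remark}

\section{Numerical Examples}

The values below are computed from the formulas. No simulation is involved.

\begin{example}
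Take the four-agent network of \cite[Example~1]{HL} and read its weights as bits per step:
\[
a_{12}=1,\quad a_{13}=2,\quad a_{14}=4,\quad a_{23}=2,\quad a_{34}=3 .
\]
Separating agent 2 gives the value $3$ in \eqref{eq:strength}. Every other two-part partition gives at least $6$, and every finer partition gives at least $4$. Thus $\sigma=3$. In that example
\[
S_\infty=\begin{bmatrix}0&1&0\\0&0&1\\0&0&1.5\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
which is a controllable pair. With $\mathcal S=\R^{3\times3}$,
\[
h_1(S_\infty)=3\log1.5\approx1.755<3,
\]
so the agents can synchronize. The equation $3\log(1.5/r^*)=3$ gives $r^*=0.75$. For almost all nearby data, the optimal rate is $\rho(S_\infty)/2$.

On the other hand, $9\log1.5\approx5.265>3$. For almost all nearby data, the matrices cannot converge at a rate better than $2^{-1/3}\approx0.794$. The mechanism of \cite{HL} would need a rate below about $2/3$.
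\end{example}

\begin{example}
Give every edge the weight $a$. The strength is $a$ for a tree, $aN/(N-1)$ for a cycle and $aN/2$ for a complete graph. For unrestricted matrices, the critical value of $a$ is $p\log M(S_\infty)$ multiplied by $1$, $(N-1)/N$ and $2/N$, respectively. In particular, the threshold on a path does not depend on its length.
\end{example}

\section{Conclusion and Future Work}

Over noiseless finite-rate links, the feasibility of following the average dynamics is decided by comparing the heterogeneity entropy \eqref{eq:h} with the strength of the graph. The positive result holds for all stabilizable data below the threshold. The negative result holds, for each protocol, for almost all data above it, provided that the trajectory to be followed excites the unstable modes.

We have not decided the case of equality, or the threshold when the limit trajectory must start exactly at the average initial state. Our protocol uses exact local arithmetic and the agents' own states, so it does not address the adaptive designs conjectured in \cite{YC}. Directed graphs, noisy links and purely relative measurements also remain open.

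\begin{thebibliography}{99}
\bibitem{WSA} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol.~47, no.~5, pp.~1068--1074, 2011.
\bibitem{YCM} Y. Yan, Z. Chen, and R. H. Middleton, ``Autonomous synchronization of heterogeneous multiagent systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~8, no.~2, pp.~940--950, 2021.
\bibitem{YC} Y. Yan and Z. Chen, ``Conjectures on adaptive autonomous synchronization of heterogeneous multi-agent systems,'' in \emph{Proc. IEEE ICCA}, 2022, pp.~891--896.
\bibitem{CY} Z. Chen and Y. Yan, ``Adaptive autonomous synchronization of a class of heterogeneous multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~3, pp.~2066--2073, 2025.
\bibitem{HL} W. Hu and Q. Liang, ``Autonomous synchronization of discrete-time heterogeneous multiagent systems,'' arXiv:2605.04627, 2026.
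\bibitem{HCZ} Z. Hu, Z. Chen, and H.-T. Zhang, ``Necessary and sufficient conditions for asymptotic decoupling of stable modes in LTV systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~10, pp.~4546--4559, 2021.
\bibitem{YX} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~10, pp.~2262--2275, 2011.
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{LFXZ} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~2, 2011.
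\bibitem{OI} K. Okano and H. Ishii, ``Minimum data rate for stabilization of linear systems with parametric uncertainties,'' arXiv:1405.5932, 2014.
\bibitem{LM} D. Liberzon and S. Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~10, 2018.
\bibitem{Huang} J. Huang, ``The cooperative output regulation problem of discrete-time linear multi-agent systems by the adaptive distributed observer,'' arXiv:1703.10359, 2017.
\bibitem{ZS} Y. Zhou and H. Sun, ``On the computation rate of all-reduce,'' arXiv:2602.22482, 2026.
\bibitem{BC} N. Ballan and R. Cohen, ``DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing,'' arXiv:2610.15704, 2026.
\bibitem{TCC} ``A theory of collective communications,'' arXiv:2612.45381.
\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
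\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems 24}, 2011.
\bibitem{LW} T. L. Lai and C. Z. Wei, ``Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters,'' \emph{J. Multivariate Anal.}, vol.~13, no.~1, 1983.
\bibitem{Ris} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.
\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Pil} S. Yu. Pilyugin, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Mathematics, vol.~1706. Springer, 1999.
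\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\end{thebibliography}

\end{document}
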